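# STABLE SINGULARITIES OF OPTIMAL CONTROLS AT ACUTE VERTICES OF POLYGONAL STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal controls for planar elliptic systems $-A\Delta\vec y+A_0\vec y=\vec u$ with constant coefficients, whose two-component state is confined to a convex polygon $D$. The optimal control is shown to be continuous in the interior. If $AD$ has an acute angle $\omega$, we construct an open set of targets in $L^p$, $2<p<\infty$, for which two active curves cross, and we determine the exact Hölder exponent of the control at the crossing. The set can be chosen so that this exponent is arbitrarily close to the root $s\in(0,1)$ of $\cos(\pi s/2)=(1+s)\cos\omega$. The root is below $1/2$ at some vertex of every triangle and behaves like $\omega^2/2$ for small angles. Hence no Hölder exponent is valid for all polygons, even for polynomial or generic targets.

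*Key words and phrases.* optimal control, polygonal state constraints, Hölder regularity, Lagrange multiplier, biharmonic obstacle problem.

## 1. INTRODUCTION

Pointwise state constraints produce Lagrange multipliers that are measures, and this limits the smoothness of optimal controls. For a vector-valued state one may ask whether the shape of the admissible set matters as well. We address this question for the problem introduced by Kunisch, Liang and Lu [9]. On a bounded Lipschitz domain $\Omega\subset\mathbb R^2$, the state $\vec y:\Omega\to\mathbb R^2$ solves

$$\Lambda\vec y:=-A\Delta\vec y+A_0\vec y=\vec u\ \text{ in }\Omega,\qquad \vec y|_{\partial\Omega}=\vec 0,\tag{1.1}$$

with constant matrices $A$ and $A_0$. Both test systems of [9] have this form. Given $\alpha>0$, a target $\vec y_d$ and a polygon $D=\{\vec y:M\vec y\le\vec\psi\}$, the problem and its penalized version read as follows.

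**Problem 1.1.** Minimize $J(\vec y,\vec u)=\frac12\|\vec y-\vec y_d\|_{L^2}^2+\frac\alpha2\|\vec u\|_{L^2}^2$ subject to (1.1) and $\vec y(x)\in D$ for all $x\in\Omega$.

**Problem 1.2.** For $\gamma>0$, minimize $J(\vec y,\vec u)+\frac\gamma2\|(M\vec y-\vec\psi)^+\|_{L^2}^2$ subject to (1.1).

Under a Slater condition, [9, Remark 3.2] places the optimal control in $W^{1,q}$ for $q<2$, as in the scalar theory of Casas [4]. For one equation with box constraints, Casas, Mateos and Vexler [5] improved this to $H^1\cap L^\infty$.

The scalar problem is a fourth order obstacle problem, see the survey [6]. For the biharmonic obstacle problem, Frehse [7, 8] proved interior $H^3$ and $C^{1,1}$ regularity. Caffarelli and Friedman [3] proved $C^2$ regularity in the plane. They also showed that there is no a priori estimate for the modulus of continuity of the second derivatives, which leaves open how regular the solution is for typical data. An explicit solution of class exactly $C^{2,1/2}$ is studied in [2]. It corresponds to a control with Hölder exponent $1/2$.

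We first extend the continuity theorem of [3] to Problem 1.1 (Theorem 3.1). Our main result, Theorem 4.1, limits any further improvement. Suppose that $AD$ has an angle $\omega<\pi/2$. Then for an open set of targets the active sets of the two adjacent sides are locally curves that cross. At the crossing, the control has an exact Hölder exponent close to the root $s(\omega)\in(0,1)$ of

$$\cos\frac{\pi s}{2}=(1+s)\cos\omega .\tag{1.2}$$

Thus the exponent can lie far below $1/2$, and small changes of the target do not remove the singularity. For the first test problem of [9] one finds $s\approx0.28$. For the most extreme parameters used there, $s\approx5\cdot10^{-5}$. No Slater condition is needed, and the results also hold when one is satisfied.

The mechanism is that, at an acute vertex, the reaction from one side pushes the state against the other side. This prevents gaps from opening in the active curves. It also makes the two multipliers amplify each other near the crossing, at a rate governed by an integral inequality of renewal type.

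## 2. PRELIMINARIES AND PROBLEM SETTING

### 2.1. Problem Setting

The following hypothesis is in force throughout.

**Assumption 2.1.** The matrix $A$ is invertible, and $\Lambda$ is an isomorphism from $\vec W=(H^2\cap H^1_0)(\Omega)^2$ onto $L^2(\Omega,\mathbb R^2)$. The set $D=\{\vec y:M_i\cdot\vec y\le\psi_i,\ i=1,\dots,m\}$ is a compact convex polygon with nonempty interior and $m$ sides, and $\vec 0\in D$.

We scale the inequalities so that the outer normals $\nu_i=A^{-T}M_i$ of $AD$ are unit vectors. If sides 1 and 2 meet at the vertex $\vec v$, we denote by $\omega\in(0,\pi)$ the interior angle of $AD$ at $A\vec v$. We set

$$k=\cos\omega=-\nu_1\cdot\nu_2,$$

and define $\vec b_1,\vec b_2$ by $M_i\cdot\vec b_l=-\delta_{il}$ for $i,l\in\{1,2\}$. From now on $\{i,j\}=\{1,2\}$.

The optimal state $\vec y^*$ is the unique $D$-valued element of $\vec W$ with

$$\alpha(\Lambda\vec y^*,\Lambda(\vec z-\vec y^*))+(\vec y^*-\vec y_d,\vec z-\vec y^*)\ge0\quad\text{for all $D$-valued }\vec z\in\vec W,\tag{2.1}$$

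and $\vec u^*=\Lambda\vec y^*$. By coercivity, the map $\vec y_d\mapsto\vec y^*$ is Lipschitz from $L^2$ to $\vec W\subset C(\overline\Omega,\mathbb R^2)$.

### 2.2. Local Optimality System

Take any point of $\Omega$ as the origin, and write $B_r=B_r(0)$. After renumbering, sides 1 and 2 are adjacent and all other constraints are strict on a disc $\overline B_{2R}\subset\Omega$ with $R\le1/8$. This remains true for nearby targets.

Test (2.1) with $\vec y^*+t\varphi\vec b_i$, where $\varphi\in C_c^\infty(B_{2R})$. For small $t>0$ this is admissible if $\varphi\ge0$, or if constraint $i$ is strict on $\operatorname{supp}\varphi$. Hence

$$\alpha\Lambda^T\Lambda\vec y^*+\vec y^*+\lambda_1M_1+\lambda_2M_2=\vec y_d\quad\text{in }B_{2R},\tag{2.2}$$

where $\lambda_i\ge0$ is a Radon measure supported in the zero set of $g_i=\psi_i-M_i\cdot\vec y^*$. Multiplying (2.2) by $M_i^T(A^TA)^{-1}$ gives

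$$\Delta^2g_i=\alpha^{-1}(\lambda_i-k\lambda_j)+\tilde f_i,$$

where $\tilde f_i$ is a linear combination of the components of $\vec y_d$, $\vec y^*$ and $\Delta\vec y^*$.

Equation (2.2) bounds the mass of $\lambda_i$ on compact subsets. Interior regularity for the Laplacian then bounds $g_1,g_2$, and hence $\vec y^*$, in $W^{3,q}_{loc}(B_{2R})$ for $q<2$. In particular $\Delta\vec y^*\in L^p_{loc}$ for all $p<\infty$.

Choose $\zeta\in C_c^\infty(B_{2R})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_R$. Put $w_i=\zeta g_i$, $\mu_i=\zeta\lambda_i/\alpha$ and $\mu=\mu_1+\mu_2$. Then, in $\mathbb R^2$,

$$\Delta^2w_i=\mu_i-k\mu_j+f_i,\qquad w_i\ge0,\qquad w_i=0\ \text{ on }\operatorname{supp}\mu_i .\tag{2.3}$$

All terms are supported in $B_{2R}$, and

$$\|w_i\|_{H^2}+\mu_i(\mathbb R^2)+\|f_i\|_{L^{3/2}}\le C_0 .\tag{2.4}$$

On $B_R$ we have $f_i=\tilde f_i$. So if $\vec y_d\in L^p$ with $2<p<\infty$, we may also assume

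$$\int\frac{|f_i(\xi)|}{|x-\xi|}\,d\xi\le C_0\qquad\text{for }x\in B_{R/2}.\tag{2.5}$$

The constant $C_0$ is uniform over a neighborhood of the target, taken in $L^2$ for (2.4) and in $L^p$ for (2.5). If $\vec y_d^{\,n}\to\vec y_d$ in $L^2$, all terms converge as distributions. By (2.4), $\mu_i^n\to\mu_i$ weakly-$*$ and $f_i^n\rightharpoonup f_i$ in $L^{3/2}$.

### 2.3. A Green Formula on a Line

Given a line $\ell$, we use orthonormal coordinates $\xi=(\tau,d)$ with $\ell=\{d=0\}$. For $\varphi,h\in H^2(\mathbb R)$ define

$$P(t,d)=\frac2\pi\frac{|d|^3}{(t^2+d^2)^2},\qquad \mathcal E\varphi(\tau,d)=\int P(t-\tau,d)\varphi(t)\,dt,\qquad a(\varphi,h)=\frac1{2\pi}\int|\kappa|^3\hat\varphi\,\overline{\hat h}\,d\kappa,$$

with $\mathcal E\varphi=\varphi$ on $\ell$.

Part 1 of the next lemma is a form of the extension formula for $(-\Delta)^{3/2}$, see [11]. Part 2 rests on the positivity of the kernel of this operator off the diagonal, compare [1]. Both lemmas of this subsection are proved in the Appendix.

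**Lemma 2.2.** *Let $w\in C^2_c(\mathbb R^2)$ be such that $\Delta^2w$ is a finite measure, and let $h=w|_\ell$.*

1. *For $\varphi\in H^2(\mathbb R)$ we have $\int\mathcal E\varphi\,d(\Delta^2w)=4a(\varphi,h)$.*
2. *Suppose that $h\ge0$ and that $h$ vanishes at both ends of a bounded interval $I$. Then $\varphi=h\mathbf 1_I$ belongs to $H^2(\mathbb R)$, and*
$$a(\varphi,h)\ge\frac6\pi\int_I\varphi\,Q\,dt,\qquad Q(t)=\int_{\mathbb R\setminus I}\frac{h(\tau)}{(t-\tau)^4}\,d\tau .$$

For $0<\vartheta\le\pi/2$ let $\phi=\pi/2-\vartheta$, and set

$$\Pi_\vartheta(t)=\frac{2\sin^3\vartheta}{\pi}\sum_\pm\frac{t^2}{(t^2\pm2t\cos\vartheta+1)^2},\qquad F_\vartheta(\sigma)=\frac{\cos(\sigma\phi)+\sigma\cos\phi\,\cos((1+\sigma)\phi)}{\cos(\pi\sigma/2)}.$$

**Lemma 2.3.** *For $r>0$ let $\varphi_r(t)=r^2/(r^2+t^2)$ and $\Phi_r=\mathcal E\varphi_r$.*

1. *We have $a(\varphi_r,h)=6r\int h(t)\operatorname{Re}(r+\mathrm it)^{-4}\,dt$. With an absolute constant $C$,*
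$$0\le\Phi_r(\xi)\le2\min(1,r/|\xi|),\qquad|\xi|\,|\nabla\Phi_r(\xi)|\le C\min(1,r/|\xi|).$$
2. *If the line through $(0,0)$ and $\xi$ makes the angle $\vartheta$ with $\ell$, then $\Phi_r(\xi)=\int_0^\infty\Pi_\vartheta(t)\varphi_{rt}(|\xi|)\,dt$.*
3. *For $0\le\sigma<1$ we have $\int_0^\infty t^\sigma\Pi_\vartheta(t)\,dt=F_\vartheta(\sigma)$.*

By part 3, $F_\vartheta$ is convex, $F_\vartheta(0)=1$, and $F_\vartheta(\sigma)\to\infty$ as $\sigma\to1$. So for $\omega<\pi/2$ the equation

$$\cos\omega\;F_\vartheta(s)=1\tag{2.6}$$

has exactly one root $s=s(\omega,\vartheta)$ in $(0,1)$. Moreover $kF_\vartheta<1$ on $[0,s)$ and $kF_\vartheta>1$ on $(s,1)$. For $\vartheta=\pi/2$, equation (2.6) reduces to (1.2).

## 3. CONTINUITY OF THE OPTIMAL CONTROL

In this section the angles of the polygon are arbitrary.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\vec y_d\in L^2(\Omega,\mathbb R^2)$. Then $\vec y^*\in C^2(\Omega,\mathbb R^2)$ and $\vec u^*\in C(\Omega,\mathbb R^2)$.*

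*Moreover, in the notation of Section 2.2, if $\vec y_d^{\,n}\to\vec y_d$ in $L^2$ and $x^n\to\bar x\in\operatorname{supp}\mu_1\cap\operatorname{supp}\mu_2$, then*

$$\nabla^2w_i^n(x^n)\to\nabla^2w_i(\bar x).\tag{3.1}$$

The proof adapts the potential theoretic method of [3] and the classical continuity principle [10] to two coupled measures.

The fundamental solution $E(x)=\frac1{8\pi}|x|^2(\log|x|-1)$ of $\Delta^2$ satisfies

$$\nabla^2E(x)=\frac{\log|x|}{4\pi}\,\mathrm{Id}+G(x),\qquad G(x)=\frac1{8\pi}\Big(\frac{2xx^T}{|x|^2}-\mathrm{Id}\Big).$$

Since $w_i=E*(\mu_i-k\mu_j+f_i)$, its distributional Hessian is

$$H_i=-(U_i-kU_j)\,\mathrm{Id}+S_i,\tag{3.2}$$

where

$$U_i(x)=\frac1{4\pi}\int\log\frac1{|x-\xi|}\,d\mu_i(\xi),\qquad S_i=G*(\mu_i-k\mu_j)+\nabla^2E*f_i .$$

We also write

$$N_i(x,r)=\int\min\Big(1,\frac r{|x-\xi|}\Big)d\mu_i(\xi),\qquad N=N_1+N_2 .$$

**Lemma 3.2.** *There is $C=C(C_0,k)$ such that $0\le U_i(x)\le C$ and $N(x,r)\le C/\log(1/r)$ for $x\in B_{2R}$ and $0<r\le1/2$.*

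**Proof:** For $0<\epsilon\le1/2$, define $U_i^\epsilon$ like $U_i$, with $|x-\xi|+\epsilon$ in place of $|x-\xi|$. It is nonnegative and bounded on $B_{2R}$.

The mean of $w_i$ over $\partial B_\epsilon(x)$ equals $w_i(x)+\frac{\epsilon^2}4(\chi_\epsilon*\Delta w_i)(x)$, where $\chi_\epsilon=\frac2{\pi\epsilon^2}\log^+\frac\epsilon{|\cdot|}$ has integral one. Thus $\chi_\epsilon*\Delta w_i\ge0$ on $\operatorname{supp}\mu_i$.

By scaling, $\chi_\epsilon*\log|\cdot|-\log(|\cdot|+\epsilon)$ is bounded by an absolute constant. Taking the trace in (3.2), we obtain

$$U_i^\epsilon\le kU_j^\epsilon+C\quad\text{on }\operatorname{supp}\mu_i .$$

Suppose $\mu_i\neq0$. For $x\in B_{2R}$ let $x'$ be a nearest point of $\operatorname{supp}\mu_i$. Then $|x'-\xi|\le2|x-\xi|$ for $\xi$ in this support, so $U_i^\epsilon(x)\le U_i^\epsilon(x')+C$.

Hence $\Theta=\max_i\sup_{B_{2R}}U_i^\epsilon$ satisfies $\Theta\le|k|\Theta+C$. As $|k|<1$, letting $\epsilon\to0$ bounds $U_i$. It follows that $\mu(B_r(x))\log(1/r)\le C$. Finally, $N(x,r)\le\mu(B_{\sqrt r}(x))+2C_0\sqrt r$. □

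**Proof of Theorem 3.1:** By Lemma 3.2, formula (3.2) defines $H_i$ at every point of $B_{2R}$. For $x\ne0$,

$$\big|E(x+z)-E(x)-\nabla E(x)\cdot z-\tfrac12z^T\nabla^2E(x)z\big|\le C|z|^2\log(1+|z|/|x|).$$

Indeed, the left side is homogeneous of degree two in $(x,z)$, and the bound is clear for $|x|=1$. By dominated convergence, $w_i$ has at every $x\in B_{2R}$ a second order Taylor expansion with matrix $H_i(x)$.

The measure $\mu_i$ has no atoms, so every point of its support is a non-isolated zero of $w_i\ge0$. At such a point the smallest eigenvalue of $H_i$ vanishes. Writing $e_{\min}$ for the smallest eigenvalue, we get

$$U_i-kU_j=e_{\min}(S_i)\quad\text{on }\operatorname{supp}\mu_i .\tag{3.3}$$

Now let $\vec y_d^{\,n}\to\vec y_d$ in $L^2$ and $\bar x\in B_{2R}$. Limits below are taken jointly as $n\to\infty$ and $x\to\bar x$.

The kernel $G$ is bounded and continuous off the origin, and $\nabla^2E\in L^3_{loc}$. Lemma 3.2 and weak convergence therefore give $S_i^n(x)\to S_i(\bar x)$. Comparison with $U_i^\epsilon$ gives $\liminf U_i^n(x)\ge U_i(\bar x)$. Set

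$$\delta_i=\limsup U_i^n(x)-U_i(\bar x)\in[0,\infty).$$

Suppose that $\bar x\in\operatorname{supp}\mu_i$. Then a point $x'\in\operatorname{supp}\mu_i^n$ nearest to $x$ also tends to $\bar x$. Since $|x-x'|\le|x-\xi|$ on that support,

$$4\pi\big(U_i^n(x)-U_i^n(x')\big)\le\int\log\Big(1+\frac{|x-x'|}{|x-\xi|}\Big)d\mu_i^n\le N_i^n(x,|x-x'|)\to0 .$$

Applying (3.3) at $x'$ and at $\bar x$ yields $\delta_i\le\max(k,0)\,\delta_j$. If $\bar x$ lies in both supports, then $\delta_1=\delta_2=0$, and so $H_i^n(x)\to H_i(\bar x)$.

For a constant sequence of targets, $\delta_i=0$ also holds when $\bar x\notin\operatorname{supp}\mu_i$. In that case $\delta_1=\delta_2=0$ at every $\bar x$. Thus $H_i$ is continuous and $w_i\in C_c^2(\mathbb R^2)$. On $B_R$ we have $\vec y^*=\vec v+w_1\vec b_1+w_2\vec b_2$, and all assertions follow. □

## 4. CROSSING ACTIVE CURVES

**Theorem 4.1.** *Let Assumption 2.1 hold, let sides 1 and 2 of $AD$ meet at an angle $\omega<\pi/2$, and let $2<p<\infty$. There exist a bounded target $\vec y_d^{\,0}$, an open neighborhood $\mathcal U$ of it in $L^p(\Omega,\mathbb R^2)$, and a disc $B\Subset\Omega$ such that the following holds for every $\vec y_d\in\mathcal U$.*

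1. *In $B$, the active sets of constraints 1 and 2 are $C^1$ curves. They cross at a single point $x_*$, at an angle $\vartheta\in[\pi/4,\pi/2]$. As $\vec y_d\to\vec y_d^{\,0}$ we have $\vartheta\to\pi/2$.*
2. *Let $s=s(\omega,\vartheta)$ be the root of (2.6). Then $\vec y^*\in C^{2,\sigma}(B)$ and $\vec u^*\in C^{0,\sigma}(B)$ for all $0<\sigma<s$.*
3. *As $r\to0$,*
$$\sup_{x\in B_r(x_*)}|\vec u^*(x)-\vec u^*(x_*)|=r^{s+o(1)},\qquad(\lambda_1+\lambda_2)(B_r(x_*))=r^{s+o(1)} .$$

The proof occupies this section. Note that now $0<k<1$.

### 4.1. An Explicit Solution

We assume $0\in\Omega$. Put $s_0=s(\omega)$ and $c_0=8(1+s_0)\sin(\pi s_0/2)$. Let $\Sigma_i$ be the measure $c_0|x_i|^{s_0-1}dx_i$ on the $x_i$-axis, and let $e_1,e_2$ be the coordinate vectors.

**Lemma 4.2.** *There is a target $\vec y_d^{\,0}\in L^\infty(\Omega,\mathbb R^2)$ whose optimal state equals $\vec v$ at the origin and satisfies $\nabla^2w_i^0(0)=e_je_j^T$ and $\mu_i^0=\Sigma_i$ in $B_R$, for $R$ small.*

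**Proof:** With $z=|x_2|+\mathrm ix_1$, define

$$V(x_1,x_2)=\operatorname{Re}\Big(\frac{|z|^2z^{s_0}}{s_0}+\frac{z^{2+s_0}}{2+s_0}\Big).$$

This function is even in both variables and homogeneous of degree $2+s_0$. Direct differentiation gives

$$\partial_2V=\frac{2(1+s_0)}{s_0}\,x_2\operatorname{Re}z^{s_0},\qquad\Delta V=\frac{4(1+s_0)}{s_0}\operatorname{Re}z^{s_0}.$$

Since $\partial_2V=0$ on $\{x_2=0\}$, we have $V\in C^{2,1}_{loc}(\mathbb R^2\setminus\{0\})\cap C^2(\mathbb R^2)$ and $|\nabla^2V|\le C|x|^{s_0}$.

The function $\Delta V$ is harmonic off the $x_1$-axis, and $\partial_2\Delta V$ jumps by $c_0|x_1|^{s_0-1}$ across it. Homogeneity excludes a contribution at the origin, so $\Delta^2V=\Sigma_1$. Furthermore, by (1.2),

$$V(t,0)=\frac{2\cos(\pi s_0/2)}{s_0(2+s_0)}|t|^{2+s_0}=k\,\frac{2(1+s_0)}{s_0(2+s_0)}|t|^{2+s_0}=kV(0,t).$$

Now set

$$Y_1(x_1,x_2)=\tfrac12x_2^2+V(x_1,x_2)-kV(x_2,x_1),\qquad Y_2(x_1,x_2)=Y_1(x_2,x_1).$$

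Then $\Delta^2Y_i=\Sigma_i-k\Sigma_j$ and $\nabla^2Y_i(0)=e_je_j^T$. On the $x_i$-axis we have $Y_i=\partial_jY_i=0$. Hence $Y_i\ge0$ near the origin.

Take cutoffs $\chi,\tilde\chi\in C_c^\infty(\Omega)$ with values in $[0,1]$, such that $\chi=1$ near $0$ and $\tilde\chi=1$ near $\operatorname{supp}\chi$. If $\operatorname{supp}\chi$ is small enough, then

$$\vec y^{\,0}=\tilde\chi\,\big(\vec v+\chi Y_1\vec b_1+\chi Y_2\vec b_2\big)$$

takes values in $D$, because $D$ is convex and contains $\vec0$. Put $\lambda_i=\alpha\chi\Sigma_i$ and

$$\vec y_d^{\,0}=\alpha\Lambda^T\Lambda\vec y^{\,0}+\vec y^{\,0}+\lambda_1M_1+\lambda_2M_2 .$$

Multiplication by $M_i^T(A^TA)^{-1}$ shows that the singular measures cancel. Third derivatives of $Y_i$ occur only where $\nabla\chi\ne0$, so $\vec y_d^{\,0}$ is bounded.

For this pair, the left side of (2.1) equals $\sum_i\int(\psi_i-M_i\cdot\vec z)\,d\lambda_i\ge0$. Hence $\vec y^{\,0}$ is optimal. □

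### 4.2. Persistence of the Crossing

Fix $0<\eta\le1/100$ with $8C_*\eta\le k$. Here $C_*$ is the absolute constant in Lemma 4.4 below, which does not depend on $\eta$. The $L^p$-neighborhood $\mathcal U$ of $\vec y_d^{\,0}$ will be reduced finitely many times.

By (3.1) and Lemma 3.2, we can choose $0<\rho<R/8$ and $\mathcal U$ such that for all targets in $\mathcal U$

$$|\nabla^2w_i-e_je_j^T|\le\eta\ \text{ in }B_{4\rho},\qquad\mu(B_{4\rho})\le\eta,\tag{4.1}$$

where $|\cdot|$ is the operator norm.

The representation of $w_i$ by $E$ shows that $\nabla w_i(0)\to0$ as $\vec y_d\to\vec y_d^{\,0}$. Thus, for $\mathcal U$ small, the implicit function theorem shows that

$$\Gamma_i=\{x\in(-2\rho,2\rho)^2:\partial_jw_i(x)=0\}$$

is a $C^1$ graph $x_j=\gamma_i(x_i)$ over $(-2\rho,2\rho)$, with $|\gamma_i'|\le2\eta$. The two graphs meet at exactly one point $x_*$. Both $\gamma_i(0)$ and $x_*$ tend to zero as $\vec y_d\to\vec y_d^{\,0}$.

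Every zero of $w_i$ in the square lies on $\Gamma_i$. The analogous inclusion for the scalar problem is in [3]. We need the converse.

**Proposition 4.3.** *There is $0<\rho_1<\rho/10$ such that, for $\mathcal U$ small enough and all targets in $\mathcal U$, we have $w_i=0$ on $\Gamma_i\cap B_{\rho_1}$ for $i=1,2$.*

**Proof:** We treat $i=1$, the other case being symmetric. The number $\rho_1$ is chosen at the end.

For given $\rho_1$ and small $\mathcal U$, we have $|\gamma_1(0)|,|\gamma_2(0)|\le\rho_1$. By weak-$*$ convergence of $\mu_1$, we may also assume that $w_1$ has a zero on $\Gamma_1$ with abscissa in $(\rho_1,2\rho_1)$, and one with abscissa in $(-2\rho_1,-\rho_1)$.

Suppose that the assertion fails. Then there are two zeros on $\Gamma_1$, with abscissas in $(-2\rho_1,2\rho_1)$, such that $w_1>0$ on the arc between them. Let $\ell$ be the line through these zeros, and let $I\subset B_{4\rho_1}$ be the segment joining them. Put $h=w_1|_\ell$ and $\varphi=h\mathbf 1_I$. Then $\int\varphi>0$, and Lemma 2.2 gives

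$$\frac{24}\pi\int_I\varphi Q\,dt+k\int\mathcal E\varphi\,d\mu_2\le\int\mathcal E\varphi\,d\mu_1+\int\mathcal E\varphi\,f_1\,d\xi .\tag{4.2}$$

*The part of $\mu_1$ in $B_\rho$.* Let $\xi=(\tau,d)\in\operatorname{supp}\mu_1\cap B_\rho$. This point lies on $\Gamma_1$ outside the open arc. The slope bound therefore gives $|d|\le\frac12\operatorname{dist}(\tau,I)$. If $d=0$, then $\mathcal E\varphi(\xi)=0$.

If $d\neq0$, consider $|\tau'-\tau|\le|d|$. The vector from $\xi$ to $(\tau',0)$ has length at least $|d|$. It makes an angle of at most $\pi/4+2\eta$ with the $x_2$-axis. Since $w_1$ and $\nabla w_1$ vanish at $\xi$, (4.1) yields $h(\tau')\ge d^2/10$.

These points $\tau'$ lie outside $I$, and $|t-\tau'|\le\frac32|t-\tau|$ for $t\in I$. Therefore

$$Q(t)\ge\frac15\Big(\frac23\Big)^4\frac{|d|^3}{(t-\tau)^4}\ge\frac1{20}P(t-\tau,d).$$

Hence $\int_{B_\rho}\mathcal E\varphi\,d\mu_1\le20\eta\int_I\varphi Q$, which is absorbed by the first term of (4.2).

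*The remaining terms.* For $x=(t,0)\in I$ we have $P(t-\tau,d)\le|x-\xi|^{-1}$. By (2.4) and (2.5), it follows that

$$k\int\mathcal E\varphi\,d\mu_2\le C_0\Big(\frac2\rho+1\Big)\int\varphi\,dt .$$

If $\xi\in\Gamma_2$ and $10\rho_1<|\xi|<\rho$, then $|d|\ge|\xi|/2$ and $|x-\xi|\le2|\xi|$. Thus $P(t-\tau,d)\ge1/(64\pi|\xi|)$. Dividing by $\int\varphi$, we arrive at

$$\frac k{64\pi}\int_{\{10\rho_1<|\xi|<\rho\}}\frac{d\mu_2}{|\xi|}\le C_0\Big(\frac2\rho+1\Big).\tag{4.3}$$

Since $s_0<1$, we have $\int_{B_\rho}|\xi|^{-1}d\Sigma_2=\infty$. Fix $\rho_1$ so small that (4.3) fails for $\mu_2^0$. The left side of (4.3) is weakly-$*$ lower semicontinuous, so (4.3) fails for all targets in a small $\mathcal U$. This is a contradiction. □

We set $B=B_{\rho_1/4}$ and reduce $\mathcal U$ so that $x_*\in B$. Since $\nabla w_i=0$ along $\Gamma_i\cap B_{\rho_1}$, the tangent of this curve spans the kernel of $\nabla^2w_i$. Together with the slope bound and (3.1), this proves part 1 of Theorem 4.1.

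### 4.3. The Exponent at the Crossing

Introduce the smoothed masses

$$T_i(x,r)=\int\varphi_r(|\xi-x|)\,d\mu_i(\xi),\qquad T=T_1+T_2 .$$

They are bounded and nondecreasing in $r$. On functions of $r$ we use the positive operators

$$\mathcal PT(r)=\int_0^\infty\Pi_\vartheta(t)\,T(rt)\,dt,\qquad\mathcal AT(r)=\int_0^\infty\frac{T(rt)}{1+t^2}\,dt .$$

For $0\le\sigma<1$, they multiply $r^\sigma$ by $F_\vartheta(\sigma)$ and by $a_\sigma=\pi/(2\cos(\pi\sigma/2))$, respectively.

Since $\vartheta\ge\pi/4$, we have $\Pi_\vartheta(t)\ge ct^{-2}$ for $t\ge1$. Combining this with Lemma 2.3 and the monotonicity of $N_i$, we find absolute constants $c,C>0$ with

$$cN_i\le\mathcal PT_i\le2N_i,\qquad N_i\le C\mathcal AN_i .\tag{4.4}$$

**Lemma 4.4.** *There is an absolute constant $C_*$ with the following property. For each $0<\epsilon\le4\eta$ and each target in $\mathcal U$ there is $K>0$ such that, for all $r>0$,*

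$$(k-C_*\epsilon)\mathcal PT-Kr\le T\le k\mathcal PT+C_*\epsilon\,\mathcal A\mathcal PT+Kr\qquad\text{at }x=x_*,\tag{4.5}$$

$$T_i\le C_*\mathcal AN_j+C_*\epsilon\,\mathcal A\mathcal PT_i+Kr\qquad\text{at every }x\in\Gamma_i\cap B_{\rho_1/2}.\tag{4.6}$$

*For $\epsilon=4\eta$, the same $K$ works for all targets in $\mathcal U$.*

**Proof:** In this proof $C$ denotes absolute constants. Let $x\in\Gamma_i\cap B_{\rho_1/2}$. Let $\ell$ be the tangent line of $\Gamma_i$ at $x$, with origin $x$, unit tangent $e$ and unit normal $n$. Put $h(t)=w_i(x+te)$.

*Step 1: the trace is quadratically small.* For $|t|\le\rho_1/4$, the normal to $\ell$ through $x+te$ meets $\Gamma_i$ inside $B_{\rho_1}$. There $w_i$ vanishes, by Proposition 4.3. Since $\partial_{nn}w_i\ge1/2$, we obtain

$$h(t)\le|\partial_nw_i(x+te)|^2 .$$

Both $\partial_nw_i$ and $\partial_{en}w_i$ vanish at $x$. The logarithmic part of $\nabla^2E$ does not contribute to the mixed derivative, so

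$$\partial_{en}w_i=(e^TGn)*(\mu_i-k\mu_j+f_i).$$

Using $|G(z+z')-G(z)|\le C\min(1,|z'|/|z|)$ and (2.5), we get

$$h(t)\le Ct^2\big(N(x,|t|)+C_0|t|\big)^2 .$$

By Lemma 3.2, $N(x,|t|)\to0$ uniformly as $t\to0$. Since $h$ is bounded, we conclude that

$$0\le h(t)\le\epsilon\,t^2N(x,|t|)+K\min(t^4,1)\qquad\text{for all }t\in\mathbb R,\tag{4.7}$$

with $K$ independent of $x$ and of the target.

*Step 2: the Green formula.* Lemmas 2.2 and 2.3 give

$$\int\Phi_r\,d\mu_i-k\int\Phi_r\,d\mu_j=24r\int h(t)\operatorname{Re}(r+\mathrm it)^{-4}dt-\int\Phi_rf_i\,d\xi .$$

The last integral is at most $2C_0r$ in modulus. The kernel $\operatorname{Re}(r+\mathrm it)^{-4}$ has modulus at most $(r^2+t^2)^{-2}$, and it is positive for $|t|\ge3r$. With (4.7) and $N(x,3r)\le3N(x,r)$, this yields

$$-C\epsilon N-Kr\le\int\Phi_r\,d\mu_i-k\int\Phi_r\,d\mu_j\le C\epsilon\,\mathcal AN+Kr .\tag{4.8}$$

*Step 3: replacing the curves by their tangents.* Choose $0<\delta\le\rho$ such that every chord of $\Gamma_1$ or $\Gamma_2$ that starts in $B_{\rho_1/2}$ and is shorter than $\delta$ makes an angle at most $\epsilon$ with the tangent at its starting point. This is possible because the curves are $C^1$. For $\epsilon=4\eta$ we can take $\delta=\rho$ for all targets.

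Rotate each $\xi\in\Gamma_i\cap B_\delta(x)$ about $x$ onto $\ell$, through an angle at most $\epsilon$. By Lemma 2.3, this changes $\Phi_r(\xi)$ by at most $C\epsilon\min(1,r/|\xi-x|)$. The exterior of $B_\delta(x)$ contributes at most $CC_0r/\delta$. Hence

$$\Big|\int\Phi_r\,d\mu_i-T_i\Big|\le C\epsilon N_i+Kr .\tag{4.9}$$

If $x=x_*$, we likewise rotate the points of $\Gamma_j$ onto the tangent of $\Gamma_j$. Part 2 of Lemma 2.3 then gives

$$\Big|\int\Phi_r\,d\mu_j-\mathcal PT_j\Big|\le C\epsilon N_j+Kr .\tag{4.10}$$

Insert (4.9) and (4.10) in (4.8), sum over $i=1,2$, and use (4.4). This proves (4.5). For (4.6), use $\int\Phi_r\,d\mu_j\le2N_j$ in place of (4.10). □

**Lemma 4.5.** *Let $T:(0,\infty)\to[0,\infty)$ be bounded and nondecreasing, and let $0<\sigma<1$ and $K>0$.*

1. *Let $c_1,c_2\ge0$ satisfy $q:=(c_1+c_2a_\sigma)\max(1,F_\vartheta(\sigma))<1$. Suppose that $T\le c_1\mathcal PT+c_2\mathcal A\mathcal PT+Kr^\sigma$ for $r\le1$. Then $T(r)\le(1-q)^{-1}(K+\sup T)\,r^\sigma$ for all $r>0$.*
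2. *Let $0<c_1<1$, $L\ge1$ and $\delta>0$ satisfy $c_1\int_0^Lt^\sigma\Pi_\vartheta\,dt\ge1+\delta$. Suppose that $T\ge c_1\mathcal PT-Kr$ for all $r>0$, and that $T(r_0)\ge KLr_0/\delta$ for some $r_0>0$. Then there is $c>0$ with $T(r)\ge cr^\sigma$ for $r\le r_0$.*

**Proof:** 1. For $b>0$, the number $\Theta=\sup_rT(r)/(r^\sigma+b)$ is finite. Since $a_0\le a_\sigma$, it satisfies $\Theta\le q\Theta+K+\sup T$. Let $b\to0$.

2\. Put $c=T(r_0)(Lr_0)^{-\sigma}$ and

$$\Theta=\sup_{0<r\le Lr_0}\big(cr^\sigma-T(r)\big)^+ .$$

By monotonicity, $T(r)\ge cr^\sigma$ on $[r_0,Lr_0]$. For $r\le r_0$ we have $\delta cr^\sigma\ge Kr$, and hence

$$T(r)\ge c_1\int_0^L\Pi_\vartheta(t)\big(c(rt)^\sigma-\Theta\big)dt-Kr\ge cr^\sigma-c_1\Theta .$$

Thus $\Theta\le c_1\Theta$, so $\Theta=0$. □

**Proof of Theorem 4.1:** It remains to prove parts 2 and 3. We write $T(r)=T(x_*,r)$.

*Step 1: the singularity survives the perturbation.* Take $\epsilon=4\eta$ in (4.5). By the choice of $\eta$,

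$$T\ge\tfrac k2\mathcal PT-Kr,$$

with the same $K$ for all targets in $\mathcal U$. Since $\Pi_\vartheta(t)\ge ct^{-2}$ for $t\ge1$, there are $\sigma_1\in(0,1)$ and $L\ge1$, independent of the target, with $\frac k2\int_0^Lt^{\sigma_1}\Pi_\vartheta\,dt\ge2$.

For the target $\vec y_d^{\,0}$ we have $T(r)\ge cr^{s_0}$ for small $r$. Hence $T(r_0)>KLr_0$ for some $r_0$. The number $T(x_*,r_0)$ is continuous in the target at $\vec y_d^{\,0}$. After a last reduction of $\mathcal U$, this inequality therefore holds throughout $\mathcal U$.

Part 2 of Lemma 4.5, with $\delta=1$, gives $T(r)\ge cr^{\sigma_1}$ for $r\le r_0$. In particular, for every target in $\mathcal U$,

$$T(r)/r\to\infty\qquad\text{as }r\to0 .\tag{4.11}$$

From now on the target is fixed, and constants may depend on it.

*Step 2: the exact order.* Let $s<\sigma<1$, so that $kF_\vartheta(\sigma)>1$. Choose $\epsilon$ small and then $L$ large such that

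$$(k-C_*\epsilon)\int_0^Lt^\sigma\Pi_\vartheta\,dt>1 .$$

Whatever the corresponding constant $K$ in (4.5) is, (4.11) supplies a radius $r_0$ for part 2 of Lemma 4.5. Thus $T(r)\ge cr^\sigma$ for small $r$.

Let $0<\sigma<s$, so that $k\max(1,F_\vartheta(\sigma))<1$. For small $\epsilon$, (4.5) and part 1 of Lemma 4.5 give $T(r)\le Kr^\sigma$. We have shown that $T(r)=r^{s+o(1)}$.

Clearly $\mu(B_r(x_*))\le2T(r)$. For $b>0$ and $t\ge r$ we have $\varphi_{r^{1+b}}(t)\le2r^{2b}\varphi_r(t)$. Therefore

$$\mu(B_r(x_*))\ge T(r^{1+b})-2r^{2b}T(r)=r^{s+sb+o(1)},$$

because $s<2$. As $b$ is arbitrary, $\mu(B_r(x_*))=r^{s+o(1)}$. This is the assertion on the multipliers.

*Step 3: Hölder continuity in $B$.* Let $0<\sigma<s$ and $x\in\Gamma_i\cap B_{\rho_1/2}$. The curves are nearly orthogonal, so $|\xi-x|\ge\frac12|\xi-x_*|$ for $\xi\in\Gamma_j$. By Step 2 and (4.4),

$$N_j(x,r)\le2N_j(x_*,r)+K\min(r,1)\le K'r^\sigma .$$

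Now (4.6) with small $\epsilon$, and part 1 of Lemma 4.5 with $c_1=0$, give $T_i(x,r)\le Kr^\sigma$ uniformly in $x$. Thus $\mu(B_r(x))\le Kr^\sigma$ for these centers.

A disc of radius $r<\rho_1/4$ centered in $B$ either misses $\operatorname{supp}\mu$ or lies in a disc of radius $2r$ with such a center. Hence $\mu(B_r(x))\le Kr^\sigma$ for all $x\in B$ and $r>0$. It follows that

$$\int\log\Big(1+\frac r{|x-\xi|}\Big)d\mu(\xi)=\int_0^\infty\frac{r\,\mu(B_t(x))}{t(t+r)}\,dt\le K'r^\sigma .$$

By (2.5), the same integral with $|f_i|\,d\xi$ in place of $\mu$ is at most $C_0r$. Since

$$|\nabla^2E(z)-\nabla^2E(z')|\le C\log\Big(1+\frac{|z-z'|}{\min(|z|,|z'|)}\Big),$$

we obtain $w_i\in C^{2,\sigma}(B)$. This proves part 2, and the upper bound for $\vec u^*$ in part 3.

*Step 4: the lower bound for the control.* In $B_R$, the continuous function

$$X=\Delta(w_1+w_2)=(\nu_1+\nu_2)\cdot(\vec u^*-A_0\vec y^*)$$

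satisfies $\Delta X=(1-k)\mu+f_1+f_2$. Its mean over $\partial B_r(x_*)$ exceeds $X(x_*)$ by

$$\frac1{2\pi}\int\log^+\frac r{|\xi-x_*|}\,d(\Delta X)\ge\frac{(1-k)\log2}{2\pi}\,\mu(B_{r/2}(x_*))-C_0r=r^{s+o(1)} .$$

The term $A_0\vec y^*$ is locally Lipschitz and $s<1$. The lower bound for $\vec u^*$ follows. □

## 5. CONSEQUENCES AND EXAMPLES

Theorem 4.1 excludes higher Sobolev regularity. It also limits the speed at which the optimal controls $\vec u_\gamma$ of Problem 1.2 can converge uniformly. Their convergence in $L^2$ is proved in [9, Theorem 4.1].

**Corollary 5.1.** *Under the hypotheses of Theorem 4.1, let $s(\omega)<\sigma<1$. There is a nonempty open set of targets in $L^p(\Omega,\mathbb R^2)$, containing polynomial targets, for each of which:*

1. *$\vec u^*$ belongs to none of the spaces $C^{0,\sigma}_{loc}(\Omega)$, $H^{1+\sigma}_{loc}(\Omega)$ and $W^{1,2/(1-\sigma)}_{loc}(\Omega)$;*
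2. *$\|\vec u_\gamma-\vec u^*\|_{L^\infty(\Omega)}\ge\gamma^{-\sigma/2}$ for all large $\gamma$.*

**Proof:** Since $\vartheta\to\pi/2$ as $\vec y_d\to\vec y_d^{\,0}$, we can reduce $\mathcal U$ so that $kF_\vartheta(\sigma)>1$, that is, $s<\sigma$. Polynomials are dense in $L^p$. Part 1 follows from Theorem 4.1, because in the plane the last two spaces embed in the first.

For part 2, let $e_\gamma=\|\vec u_\gamma-\vec u^*\|_{L^\infty}$, which we may assume finite. Assumption 2.1 gives $\|\vec y_\gamma-\vec y^*\|_{L^\infty}\le Ce_\gamma$. Hence $\vec\lambda_\gamma=\gamma(M\vec y_\gamma-\vec\psi)^+$ is bounded by $C\gamma e_\gamma$. The optimality condition for Problem 1.2 is

$$\alpha\Lambda^T\vec u_\gamma+\vec y_\gamma+M^T\vec\lambda_\gamma=\vec y_d .$$

Subtract it from (2.2) and test with $\chi((x-x_*)/r)(\vec b_1+\vec b_2)$, where $\chi\ge0$ is a fixed cutoff equal to one on $B_1$. For small $r$ this gives

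$$(\lambda_1+\lambda_2)(B_r(x_*))\le C(1+\gamma r^2)\,e_\gamma .$$

The choice $r=\gamma^{-1/2}$ yields $e_\gamma\ge\gamma^{-s/2+o(1)}$. □

From (1.2) we read off

$$s(\omega)=\tfrac12\omega^2+O(\omega^4)\ \text{ as }\omega\to0,\qquad s(\omega)<\tfrac12\iff\cos\omega>\tfrac{\sqrt2}3 .$$

Every triangle has an angle with $\cos\omega\ge\frac12>\frac{\sqrt2}3$. So for every triangle there is an open set of targets whose optimal controls are not in $C^{0,1/2}_{loc}$. Letting $\omega\to0$ shows that the continuity in Theorem 3.1 cannot be replaced by any Hölder class independent of the polygon, even if this is asked only for a dense set of targets.

The experiments in [9, Section 5] use the unit square, $A=\operatorname{diag}(1,\beta)$, a skew-symmetric $A_0$, and the triangle $y_1\ge0$, $y_2\ge0$, $\theta y_1+y_2\le1$. Assumption 2.1 holds, and $AD$ is a right triangle with legs $1/\theta$ and $\beta$. Table 5.1 lists rounded roots of (1.2).

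**TABLE 5.1.** Exponent at an orthogonal crossing

| configuration | smallest angle of $AD$ | $s(\omega)$ |
|---|---|---|
| equilateral triangle, $A=\mathrm{Id}$ | $\pi/3$ | $0.473$ |
| $\theta=\beta=1$ | $\pi/4$ | $0.280$ |
| $\beta=1$, $\theta=0.1$ or $10$ | $\arctan0.1$ | $0.005$ |
| $\theta=1$, $\beta=0.01$ or $100$ | $\arctan0.01$ | $5\cdot10^{-5}$ |

*Remark 5.1.* The table concerns the operators and polygons of [9], with the targets of Theorem 4.1. We make no assertion about the particular target used in [9]. The exponent in Theorem 4.1 is exact in the disc $B$, but we do not claim that it bounds the regularity from below at other points or for other targets. The rate in part 2 of Corollary 5.1 is only a lower bound.

## APPENDIX

**Proof of Lemma 2.2.** The Fourier transform of $P(\cdot,d)$ is $(1+|\kappa d|)e^{-|\kappa d|}$. As a function of $d$, it is of class $C^2$ and is annihilated by $(\partial_d^2-\kappa^2)^2$ for $d\ne0$. Its third derivative jumps by $4|\kappa|^3$ at $d=0$. Plancherel's theorem in $\tau$ and integration by parts in $d$ give part 1 for smooth $w$.

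For general $w$ we mollify. The function $\mathcal E\varphi$ is continuous because $\hat\varphi\in L^1$. The mollified measures converge weakly-$*$ with supports in a fixed compact set, and the traces converge in $H^2(\mathbb R)$. This proves part 1.

In part 2, $h'$ also vanishes at the ends of $I$, so $\varphi\in H^2(\mathbb R)$. Since $a(\varphi,\varphi)\ge0$, we have $a(\varphi,h)\ge a(\varphi,h-\varphi)$.

Contract $\varphi$ slightly about the midpoint of $I$. This gives functions $\varphi^n\ge0$, supported in the interior of $I$, that converge to $\varphi$ in $H^2$. Away from $t=0$, the inverse Fourier transform of $|\kappa|^3$ is $6/(\pi t^4)$. Hence

$$a(\varphi^n,h-\varphi)=\frac6\pi\int_I\varphi^nQ\,dt,$$

and Fatou's lemma completes the proof. □

**Proof of Lemma 2.3.** We have $\varphi_r(t)=r\int_0^\infty e^{-r\kappa}\cos(\kappa t)\,d\kappa$. Inserting the multiplier $\kappa^3$ gives the formula for $a(\varphi_r,h)$. Inserting $(1+\kappa|d|)e^{-\kappa|d|}$ gives

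$$\Phi_r(\tau,d)=r\operatorname{Re}\big(Z^{-1}+|d|Z^{-2}\big),\qquad Z=r+|d|+\mathrm i\tau .$$

The bounds in part 1 follow from $P\ge0$ and $|Z|\ge\max(r,|\xi|)$.

For part 2, scaling and symmetry give

$$\Phi_r(\xi)=\int_{\mathbb R}P(t'-\cos\vartheta,\sin\vartheta)\,\varphi_r(|\xi|t')\,dt' .$$

Now use $\varphi_r(|\xi|t')=\varphi_{r/|t'|}(|\xi|)$ and substitute $t=1/|t'|$. The same substitution shows that $\int_0^\infty\Pi_\vartheta\,dt=1$, which is part 3 for $\sigma=0$.

For $0<\sigma<1$, take $|\xi|=1$ with $|d|+\mathrm i\tau=e^{\mathrm i\phi}$. Multiply the identity in part 2 by $r^{-1-\sigma}$ and integrate over $r>0$. We use

$$\int_0^\infty\frac{r^{-\sigma}\,dr}{r+z}=\frac{\pi z^{-\sigma}}{\sin\pi\sigma}\quad(\operatorname{Re}z>0),\qquad\int_0^\infty\frac{r^{1-\sigma}\,dr}{1+r^2}=\frac\pi{2\sin(\pi\sigma/2)},$$

together with the $z$-derivative of the first formula. The result is

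$$\frac\pi{\sin\pi\sigma}\Big(\cos(\sigma\phi)+\sigma\cos\phi\,\cos((1+\sigma)\phi)\Big)=\frac\pi{2\sin(\pi\sigma/2)}\int_0^\infty t^\sigma\Pi_\vartheta(t)\,dt,$$

which is part 3. □
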